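# Cost-Sensitive Online Classification against Adaptive Anomalies: A Doubly Logarithmic Law for Finite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study cost-sensitive online classification in which normal examples are drawn independently from an unknown distribution, while anomalies are chosen by an adversary who sees all past data. Let $\mathcal H$ be a finite class of VC dimension $d$ and dual VC dimension $d^*$, and let $\log_2|\mathcal H|\le T^\kappa$, where $T$ is the number of rounds and $\kappa\ge1$. Fix $\alpha\in(0,1)$, and suppose that $T$ is large and $d,d^*,\kappa\le T^{\alpha/20}$. On streams that some member of $\mathcal H$ labels correctly in hindsight, we achieve $O(d\kappa)$ misses and at most $T^\alpha$ false alarms in expectation. For $d\ge3$ and $\kappa\ge32$, we construct classes that force $\Omega(d\kappa)$ misses even when $T/10$ false alarms are allowed. In this range, the worst-case number of misses is therefore of order $d\log\log|\mathcal H|/\log T$. We also bound the misclassification cost and, for known class sizes, the weighted sum of sensitivity and specificity, without assuming a perfect classifier. Finally, we apply the method to prediction with abstention under adaptive clean-label injections. For fixed $d$, $\kappa$ and $\delta>0$, it gives error $O(T^{1/2+\delta})$ on every class of VC dimension $d$ with $\log_2|\mathcal H|\le T^\kappa$. The algorithms are not computationally efficient.

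**Index Terms**—Cost-sensitive classification; online learning; online anomaly detection; adaptive adversary; VC dimension

## 1 Introduction

A fraud or intrusion detector must act on each example as it arrives, and a missed attack usually costs much more than a false alarm. Wang, Zhao and Hoi [1] formulated this task as *cost-sensitive online classification*. They bounded two measures, the misclassification cost and the weighted sum of sensitivity and specificity, in terms of the hinge loss and norm of a linear comparator. Their main application was anomaly detection.

Their analysis gives the two classes different costs, but lets both be arbitrary. In anomaly detection, the classes also have different sources. Normal traffic is reasonably modelled as random, while anomalies come from an attacker who can observe that traffic. Treating both classes as adversarial is expensive. With a finite class $\mathcal H$, a learner can be forced into order $\log|\mathcal H|$ mistakes even at VC dimension one [3]. For thresholds on $T$-bit numbers, this is a constant fraction of the $T$ rounds.

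We ask how much a learner gains when only the normal class is random. The difficulty is that everything the learner knows about normal traffic comes from a sample that the attacker has also seen. The attacker can choose anomalies on which estimates from that sample are wrong. To our knowledge, earlier improvements on the worst case against such an attacker need either the distribution itself or further structure in the class (Section 2.3).

We show that the dependence on $|\mathcal H|$ becomes doubly logarithmic, and that it does not disappear. Write $d$ and $d^*$ for the VC and dual VC dimensions, and let $\log_2|\mathcal H|\le T^\kappa$ with $\kappa\ge1$. Our contributions are the following.

(i) On realizable streams, we achieve $O(d\kappa)$ expected misses with $T^\alpha$ expected false alarms. This holds for fixed $\alpha\in(0,1)$, large $T$ and $d,d^*,\kappa\le T^{\alpha/20}$. Under these conditions, $O(d)$ misses suffice whenever instances have polynomially many bits. Without realizability, we obtain regret bounds for both measures of [1], where the weighted sum requires known class sizes.

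(ii) We prove a matching lower bound of $\Omega(d\kappa)$ misses for $d\ge3$ and $\kappa\ge32$ in the same range. As usual in regret analysis, the perfect classifier is identified in hindsight.

(iii) In the adversarial injection model [8], we obtain error $O(T^{1/2+\delta})$ against adaptive adversaries and an unknown distribution, for fixed $d$, $\kappa$ and $\delta>0$. The exponent $1/2$ is optimal. This answers a question of Yu and Blanchard [10] for fixed $d$, under the stated size restriction.

Section 2 reviews earlier work, Section 3 gives the model and algorithms, and Section 4 analyzes them. Section 5 proves the lower bound, Section 6 treats adversarial injections, and Section 7 concludes.

## 2 Related Work and Background

Three lines of research bear on our problem.

### 2.1 Cost-Sensitive Classification

The algorithms of [1] run gradient descent on class-dependent hinge losses, and Zhao et al. [2] add second-order updates. Helmbold, Littlestone and Long [4] study trade-offs between the two kinds of mistakes on worst-case sequences. Our final voting rule is an asymmetric weighted vote of the kind used in that literature. Our comparator is charged its actual misclassification cost, with no surrogate loss.

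### 2.2 Online Learning

The optimal deterministic mistake bound on worst-case realizable sequences is the Littlestone dimension, which is at most $\log_2|\mathcal H|$ [3]. Exponential weights [5] give the corresponding regret bounds for finite classes. We borrow from Ben-David, Pál and Shalev-Shwartz [6] the idea of experts that guess the rounds on which to update.

Moran, Shpilka, Wigderson and Yehudayoff [7] used repeated packing arguments to obtain $\log\log|\mathcal H|$ bounds for teaching and sample compression. Our recursion has a similar shape. Here each step must be learned from a sample and must remain valid against an adversary who has seen that sample.

### 2.3 Anomaly Detection and Adversarial Injections

Our model is close to that of Goel, Hanneke, Moran and Shetty [8]. There an adversary injects correctly labelled examples into a random stream, and the learner may abstain. With a known distribution, they obtain error $O(d^2\log T)$. Proposition 1 below adapts their use of shattering probabilities, which goes back to Hanneke [13].

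For an unknown distribution, Edelman and Goel [9] prove an $\Omega(\sqrt T)$ lower bound at VC dimension one, and give upper bounds for structured classes. Yu and Blanchard [10] obtain $\tilde O(T^{3/4})$ error for VC classes against oblivious adversaries. Against adaptive adversaries, they obtain this rate for classes of finite *reduction dimension*, and ask whether $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is possible for all VC classes. Blanchard et al. [11] study tight trade-offs between mistakes and abstentions. Montasser [12] treats an agnostic version using families of brackets that satisfy uniform convergence. The families of sets in our proof need not satisfy uniform convergence at the available sample size.

The terms *container* and *fingerprint* come from the container method in combinatorics [14]. The one-time pads in our lower bound are inspired by the use of encryption in lower bounds for adaptive data analysis [15].

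## 3 Cost-Sensitive Online Classification against Adaptive Anomalies

### 3.1 Problem Formulation

We identify a classifier with the set of points that it labels $+1$. The class $\mathcal H$ is finite, so we may take the instance space $\mathcal X$ to be finite. The *cells* of a subfamily $\mathcal G\subseteq\mathcal H$ are the maximal sets of points that no member of $\mathcal G$ separates. The dual VC dimension is the largest $n$ such that some $n$ classifiers have $2^n$ cells.

Let $d,d^*\ge1$ bound the VC and dual VC dimensions of $\mathcal H$. We use three standard facts.

- **(F1)** $\mathcal H$ has at most $(n+1)^d$ traces on $n$ points, and any $n$ members have at most $(n+1)^{d^*}$ cells [16].
- **(F2)** The dual VC dimension is less than $2^{d+1}$ [17].
- **(F3)** Let $Q$ be a distribution and $0<\epsilon\le1$. A subfamily whose distinct members satisfy $Q(g\triangle g')>\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members [18].

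The adversary first chooses a distribution $\mathcal D$, hidden from the learner. In round $t=1,\dots,T$, it sees the entire history and chooses $y_t\in\{-1,+1\}$. If $y_t=-1$, then $x_t$ is a fresh draw from $\mathcal D$. If $y_t=+1$, the adversary chooses $x_t$. The learner sees $x_t$, predicts, and then receives $y_t$. We call a prediction of $+1$ an *alarm*. Both players may randomize.

Let $T_p,T_n$ count the positive and negative rounds, and let $M_p,M_n$ count the misses and false alarms. The measures of [1] are

$$
sum=\eta_p\frac{T_p-M_p}{T_p}+\eta_n\frac{T_n-M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,
$$

where all weights are positive and $\eta_p+\eta_n=1$. We write $sum(h)$ and $cost(h)$ for the values attained by $h$ on the same stream. An adversary is *realizable* if, with probability one, some $h\in\mathcal H$ labels the whole stream correctly.

For the upper bounds we assume $T\ge8d$. The algorithms take an integer parameter $2\le r\le T$. Let $L$ be the least positive integer with $\log_2|\mathcal H|\le r^L$, and put

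$$
q=\lceil\log_rT\rceil,\qquad \beta=\lceil\log_2T\rceil,\qquad u=20dd^*r,\qquad f=8du .
$$

### 3.2 Algorithms

We repeatedly replace the class by a much smaller subfamily that approximates it. The adversary may place all its anomalies where the approximation is wrong. The following proposition shows that this error set can be tracked with few updates, provided it is very small under a reference distribution known to the learner.

**Proposition 1.** *Let $\mathcal G\subseteq\mathcal H$ be nonempty, let $Q$ be a distribution on its cells, and let $\Lambda\ge T$ be an integer. Put*

$$
\mathcal R=\{g\triangle g':\ g,g'\in\mathcal G,\ Q(g\triangle g')\le\Lambda^{-15}\}.
$$

*Each set $s$ of fewer than $8d$ cells (a fingerprint) can be assigned a set of cells $C(s)$ (its container) so that the following hold.*

*(a) $Q(C(s))\le\Lambda^{-5}$.*

*(b) Fix $R\in\mathcal R$ and any sequence of cells. Start from $s=\emptyset$, and add the current cell to $s$ whenever it lies in $R\setminus C(s)$. Then fewer than $8d$ additions occur.*

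*Proof.* Put $\theta=\Lambda^{-5}$. Let $p_k(s)$ be the probability that some member of $\mathcal R$ contains both $s$ and $k$ independent draws from $Q$.

We first show that $p_k(\emptyset)<\theta^k$ for $k=8d$. Make $n=\theta^{-2}$ draws. If some $R\in\mathcal R$ contains the first $k$, then this $R$ misses all the others with probability at least $1-n\theta^3\ge1/2$. By (F1), $\mathcal R$ has at most $(n+1)^{2d}$ traces on the draws. All index sets of size $k$ are equally likely to be traces, so

$$
p_k(\emptyset)\le\frac{2(n+1)^{2d}}{\binom nk}\le2(2n)^{k/4}\Big(\frac kn\Big)^k<\big(2k\,\theta^{3/2}\big)^k\le\theta^k .
$$

The last step uses $\Lambda\ge8d$.

If no member of $\mathcal R$ contains $s$, put $C(s)=\emptyset$. Otherwise $p_0(s)=1$, and we define the *rank* of $s$ as the largest $j\le8d$ with $p_j(s)\ge\theta^j$. The display shows that $j<8d$. Put

$$
C(s)=\{x:\ p_j(s\cup\{x\})\ge\theta^j\}.
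$$

We have $\mathbb E_{x\sim Q}\,p_j(s\cup\{x\})=p_{j+1}(s)<\theta^{j+1}$, so Markov's inequality gives (a).

In (b), $s$ stays inside $R$, so its rank is always defined. Enlarging $s$ cannot increase any $p_i(s)$. Hence adding a cell outside $C(s)$ strictly lowers the rank. □

A container is small under $Q$, but we need it to be small under $\mathcal D$. Algorithm 1 uses a block of data to find a set $U_i$ that holds almost all the $\mathcal D$-mass of every container. It then shifts the reference distribution towards $U_i$ and repeats.

**Algorithm 1. Reduction of a class.**

INPUT: a class $\mathcal G$, an integer $\Lambda\ge T$, and successive blocks of instances $S_1,\dots,S_J$. There are at most $T$ blocks, each of length at most $T$.

INITIALIZATION: give each cell of $\mathcal G$ weight 1, and identify each instance with its cell.

For $i=1,\dots,J$:

1. Let $Q_i$ be the normalized cell weights. Let $\mathcal C_i$ be the family of containers that Proposition 1 gives for $(\mathcal G,Q_i,\Lambda)$. Give each container weight 1, and set $U_i=\emptyset$.
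2. For each instance $x$ of $S_i$, in order:
   - Let $V$ be the set of cells that lie in more than a $\Lambda^{-2}$ share of the containers, by weight. Add $V$ to $U_i$.
   - If $x\notin V$, multiply by $\Lambda$ the weight of every container that contains $x$.
3. Multiply by $\Lambda$ the weight of every cell in $U_i$.

OUTPUT: a maximal $\mathcal G'\subseteq\mathcal G$ whose distinct members satisfy $\frac1J\sum_iQ_i(g\triangle g')>\Lambda^{-16}$.

A *cascade* starts from $\mathcal G_0=\mathcal H$ and applies Algorithm 1 to $L$ successive groups of blocks. Level $l$ uses $\Lambda_l=T^{r^{L-l}}$ and turns $\mathcal G_{l-1}$ into $\mathcal G_l$. We write $C_{l,i}(\cdot)$ and $U_{l,i}$ for the objects of its $i$th block.

Given a cascade, select a nonempty list $I_l$ of blocks at each level. An *expert* consists of a classifier $g\in\mathcal G_L$ and, for each selected pair $(l,i)$, a set of fewer than $8d$ *marked rounds*. In round $t$, its fingerprint $s_{l,i}$ consists of the instances from earlier rounds marked for $(l,i)$. Its *doubt region* is

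$$
W_t=\bigcup_{l=1}^L\ \bigcap_{i\in I_l}C_{l,i}(s_{l,i}). \tag{1}
$$

This region is determined before $x_t$ arrives.

The learner combines such experts, using the two quantities

$$
B=27\,dq^2L\ln T,\qquad A=2\cdot10^5\,d^3(d^*)^2r^4q^2L^2\beta^3 . \tag{2}
$$

**Algorithm 2. Online classification.**

1. Put $n_0=Lru\beta$ and $n_j=n_0r^j$. For each $j\ge0$ with $n_j<T$, build cascade $j$ after the $n_j$th negative example arrives. Use the first $n_j$ negative examples, split in order into $L$ groups of $ru$ blocks of length $\beta r^j$. Let each $I_l$ consist of $q$ independent uniformly random blocks of level $l$.
2. There are at most $q$ cascades. Let $\mathcal E$ be the set of all ways to choose one expert for each. Members of $\mathcal G_L$ are referred to by an index in $\{1,\dots,T^{18d}\}$, with repetitions (see Lemma 1(a)). Thus $\mathcal E$ is fixed in advance.
3. Before the first cascade exists, every member of $\mathcal E$ raises an alarm. Afterwards it uses its expert for the latest cascade, and raises an alarm exactly when round $t$ is marked or $x_t\in g\cup W_t$.
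4. Give each member weight 1, and use one of two rules.
   - **Rule I**, with parameter $\gamma>0$. Follow a member drawn in proportion to the weights. Then multiply each weight by $e^{-\gamma\ell/c}$, where $\ell$ is that member's cost in the round and $c=\max(c_p,c_n)$.
   - **Rule II**, for realizable streams. Raise an alarm if more than a $1/r$ share of the weight does. After a positive label, delete the members that raised no alarm. After a negative label, multiply by $e^{-1/A}$ the weights of those that raised one.

**Remark.** Both algorithms enumerate very large families. Our results concern the number of errors, and we make no claim of computational efficiency.

## 4 Theoretical Analysis of Cost-Sensitive Measure Bounds

The first lemma holds for arbitrary data.

**Lemma 1.** *Every cascade has the following properties.*

*(a) $|\mathcal G_l|\le\Lambda_l^{18d}$ for $l\ge1$. In particular, $|\mathcal G_L|\le T^{18d}$.*

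*(b) For each container $C$ of a block, at most $f$ instances of that block lie in $C\setminus V$ when they are processed.*

*(c) At each level $l$, every point lies in at most $u$ of the sets $U_{l,i}$.*

*(d) For every $h\in\mathcal H$ and every sequence of subsequent instances, there is an expert whose classifier $g$ agrees with $h$ in every unmarked round with $x_t\notin W_t$.*

*Proof.* Fix a level and write $\Lambda=\Lambda_l$. Since $\Lambda\ge8d$, (F3) gives

$$
|\mathcal G_l|\le e(d+1)(2e\Lambda^{16})^d\le\Lambda^{18d},
$$

which is (a).

By (a), or by the definition of $L$ when $l=1$, the input class has at most $\Lambda^{18dr}$ members. Let $N$ be its number of cells. By (F1),

$$
eN\le\Lambda^{u},\qquad e|\mathcal C_i|\le e(N+1)^{8d-1}\le\Lambda^f. \tag{3}
$$

Each update in step 2 multiplies the total container weight by at most $1+1/\Lambda$. A block has at most $T\le\Lambda$ instances, so the total never exceeds $e|\mathcal C_i|\le\Lambda^f$. No container can therefore be updated more than $f$ times, which is (b).

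By Proposition 1(a) and Markov's inequality, each $V$ satisfies $Q_i(V)\le\Lambda^{-3}$. Hence $Q_i(U_i)\le\Lambda^{-2}$, and step 3 multiplies the total cell weight by at most $1+1/\Lambda$. That total never exceeds $eN\le\Lambda^u$, which gives (c).

For (d), put $g_0=h$. By maximality of the output, each $g_{l-1}$ has a representative $g_l\in\mathcal G_l$ such that $R_l=g_{l-1}\triangle g_l$ satisfies

$$
Q_i(R_l)\le J\Lambda_l^{-16}\le\Lambda_l^{-15}
$$

for every block $i$ of level $l$. Take $g=g_L$, and mark round $t$ for $(l,i)$ whenever $x_t\in R_l\setminus C_{l,i}(s_{l,i})$. By Proposition 1(b), this defines an expert.

If $g$ and $h$ disagree on $x_t$, then $x_t\in R_l$ for some $l$. In an unmarked round, $x_t$ then lies in all the selected containers of that level, so $x_t\in W_t$. □

The next lemma deals with adaptivity. It controls all containers at once, although the logarithm of their number may far exceed the sample size.

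For use in Section 6, we allow a block to mix two kinds of instances. Before each instance, the adversary decides whether it is *clean*, meaning a fresh draw from $\mathcal D$, or is chosen arbitrarily.

**Lemma 2.** *Fix a block of a cascade and an integer $m\ge1$. With probability at least $1-T^{-4}$, either the block has fewer than $\beta m$ clean instances, or its family $\mathcal C$ and set $U$ satisfy*

$$
\max_{C\in\mathcal C}\mathcal D(C\setminus U)\le\frac{16f\beta^2}{m}.
$$

*Proof.* We may assume $\beta m\le T$. Condition on the history before the block, which fixes $\mathcal C$, and put $\epsilon=8f\beta/m$. Divide the block into batches, with batch $b$ ending at the $bm$th clean instance. Let $V_t$ be the set $V$ used for instance $t$. It is determined by earlier instances. Let $U^b$ be the union of the $V_t$ over batch $b$.

*One container.* Let $C$ be chosen before batch $b$ starts. Summing over the clean instances seen so far in that batch, the process

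$$
\exp\Big(\tfrac12\sum_t\mathcal D(C\setminus V_t)-\sum_t\mathrm I_{(x_t\in C\setminus V_t)}\Big)
$$

is a supermartingale, because $1-(1-e^{-1})p\le e^{-p/2}$. The second sum is at most $f$ by Lemma 1(b).

Suppose the batch is completed and $\mathcal D(C\setminus U^b)>\epsilon/2$. Then the first sum exceeds $m\epsilon/2=4f\beta$, so the process ends above $e^{2f\beta-f}\ge T^5$. This has conditional probability at most $T^{-5}$.

*All containers.* Put $Z_0=\mathcal X$. Before batch $b\le\beta$, choose containers one at a time for as long as possible. Each must cover more than $\epsilon$ of the $\mathcal D$-mass of $Z_{b-1}$ that the earlier choices leave uncovered. At most $\mathcal D(Z_{b-1})/\epsilon$ are chosen. Let $Y_b$ be the part of $Z_{b-1}$ that they cover. Then

$$
\mathcal D\big(C\cap(Z_{b-1}\setminus Y_b)\big)\le\epsilon\quad\text{for all }C\in\mathcal C. \tag{4}
$$

After the batch, put $Z_b=Y_b\setminus U^b$.

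At most $\beta/\epsilon\le T$ containers are chosen in total. So, with probability at least $1-T^{-4}$, every container chosen for a completed batch $b$ has $\mathcal D(C\setminus U^b)\le\epsilon/2$. On this event, each completed batch gives $\mathcal D(Z_b)\le\mathcal D(Z_{b-1})/2$.

Suppose all $\beta$ batches are completed. A point outside $U$ lies in $Z_\beta$ or in some $Z_{b-1}\setminus Y_b$. By (4), every container satisfies

$$
\mathcal D(C\setminus U)\le\beta\epsilon+2^{-\beta}\le2\beta\epsilon. \qquad\square
$$

Together, these lemmas show that $\mathcal E$ can stand in for $\mathcal H$.

**Lemma 3.** *We have $\ln|\mathcal E|\le B$. For every adversary, there is a random variable $F$ with $\mathbb EF\le A$ and the following property. For each $h\in\mathcal H$, some member of $\mathcal E$ raises an alarm whenever $x_t\in h$, and raises at most $F$ false alarms in rounds with $x_t\notin h$.*

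*Proof.* Counting indices and marked rounds gives

$$
\ln|\mathcal E|\le q\big(18d\ln T+8dqL\ln(T+1)\big)\le B.
$$

For $a\in\mathcal E$, let $W_t(a)$ be its doubt region, taken to be empty before the first cascade. Put

$$
X_a=\sum_{t:\,y_t=-1}\mathrm I_{(x_t\in W_t(a))},\qquad \Sigma_a=\sum_{t:\,y_t=-1}\mathcal D(W_t(a)).
$$

By Lemma 1(d), the required property holds with

$$
F=n_0+8dq^2L+\max_aX_a .
$$

Since $1+(e-1)p\le e^{2p}$, we have $\mathbb Ee^{X_a-2\Sigma_a}\le1$ for each $a$. Summing over $a$ and applying Jensen's inequality gives

$$
\mathbb E\max_aX_a\le B+2\,\mathbb E\max_a\Sigma_a. \tag{5}
$$

To bound the last term, draw $T$ negative instances in advance and reveal them as they are needed. This defines every cascade, even one that is never used. The cascades have at most $qT$ blocks in total. Hence Lemma 2 holds for all of them, with $m=r^j$ in cascade $j$, except with probability $T^{-2}$.

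On that event, (1) shows that every doubt region of cascade $j$ satisfies

$$
\mathcal D(W_t)\le\sum_{l=1}^L\mathcal D\Big(\bigcap_{i\in I_l}U_{l,i}\Big)+\frac{16Lqf\beta^2}{r^j}. \tag{6}
$$

By Lemma 1(c), a point lies in a uniformly random one of the $ru$ sets $U_{l,i}$ with probability at most $1/r$. Each intersection in (6) thus has expected mass at most $r^{-q}\le1/T$.

Cascade $j$ is used in at most $\min(T,n_0r^{j+1})$ negative rounds. Therefore

$$
\begin{aligned}
\mathbb E\max_a\Sigma_a&\le1+qL+16q^2Lf\beta^2rn_0\\
&=1+qL+51200\,d^3(d^*)^2r^4q^2L^2\beta^3 .
\end{aligned}
$$

With (5) and (2), this gives $\mathbb EF\le A$. □

We can now bound the two cost-sensitive measures.

**Theorem 1.** *Against every adversary, Algorithm 2 with Rule I satisfies*

$$
\mathbb E\,cost\le(1+\gamma)\Big(\mathbb E\min_{h\in\mathcal H}cost(h)+c_nA+\frac{\max(c_p,c_n)B}{\gamma}\Big).
$$

*If the class sizes $1\le T_p\le T_n$ are fixed and known, a suitable choice of $c_p,c_n,\gamma$ gives*

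$$
\mathbb E\,sum\ge\mathbb E\max_{h\in\mathcal H}sum(h)-3\sqrt{\frac B{T_p}}-\frac{2A}{T_n}.
$$

*Proof.* For losses in $[0,1]$, the cumulative weighted-average loss of exponential weights is at most $(\gamma\ell^*+\ln|\mathcal E|)/(1-e^{-\gamma})$ on every sequence, where $\ell^*$ is the loss of the best expert [5]. Apply this to the costs divided by $c$. Lemma 3 and the inequality $\gamma/(1-e^{-\gamma})\le1+\gamma$ give the first bound.

For the second, take $c_p=\eta_p/T_p$ and $c_n=\eta_n/T_n$, as in [1]. Then $cost=1-sum\le1$ and $c\le1/T_p$. Take $\gamma=\sqrt{B/T_p}$. The claim follows from the first bound if $\gamma\le1$, and is trivial otherwise. □

On realizable streams, the two kinds of errors can be bounded separately.

**Theorem 2.** *Against every realizable adversary, Algorithm 2 with Rule II satisfies*

$$
\mathbb EM_p\le28\,dq^3L,\qquad \mathbb EM_n=O\big(d^4(d^*)^2r^5q^4L^3\log^4T\big).
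$$

*Proof.* A miss multiplies the total weight by at most $1/r$. A false alarm multiplies it by at most

$$
1-\frac{1-e^{-1/A}}r\le e^{-1/(2rA)}.
$$

No round increases it. Apply Lemma 3 to a classifier that labels the whole stream correctly. The resulting member of $\mathcal E$ is never deleted, and its final weight is at least $e^{-F/A}$. Hence

$$
M_p\ln r+\frac{M_n}{2rA}\le B+\frac FA .
$$

Taking expectations gives $\mathbb EM_p\le(B+1)/\ln r$ and $\mathbb EM_n\le2rA(B+1)$. Now substitute (2). □

**Remark.** With $r=2$, both bounds are polynomial in $d$, $d^*$, $\log T$ and $\log\log|\mathcal H|$. When $r$ is a fixed positive power of $T$, the quantity $B$ in Theorem 1 is $O(d\log T+d\log\log|\mathcal H|)$. Neither $B$ nor the bound on misses involves $d^*$.

## 5 A Matching Lower Bound

We now show that the dependence on $\log\log|\mathcal H|$ is necessary.

**Theorem 3.** *Let $T\ge2$, and let $v,k$ be positive integers with $vk\le T$. There is a class $\mathcal H$ with VC dimension at most $3v$, dual VC dimension $O(\log(2v))$ and $\log_2|\mathcal H|\le T^{32k}$, together with a realizable adversary, such that every learner has*

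$$
\mathbb EM_n>T/10\qquad\text{or}\qquad\mathbb EM_p\ge vk/8 .
$$

The construction makes any two anomalies jointly encode all earlier ones, which keeps the VC dimension small. Each anomaly passes the same message to the normal points that have not yet appeared. Later anomalies and later normal points then look alike.

*Proof.* **The instances.** Put $w=\lceil\log_2(300T^4)\rceil$. An instance $x$ has a *name* $\nu(x)\in\{0,1\}^w$ and $k$ levels. Level $j$ contains a pad $\mathrm{pad}_j(x)$ and a table with one entry $\mathrm{tab}_j(x,\nu)$ for each name $\nu$. The pad and each entry have $\ell_j$ bits.

Write $x|_j$ for the name and the first $j$ levels, and $b_j$ for their total length. The lengths are defined by

$$
b_0=w,\qquad\ell_j=b_0+\dots+b_{j-1},\qquad b_j=b_{j-1}+(2^w+1)\ell_j .
$$

Define the level-$j$ *message* from $x$ to $x'$ by

$$
\mu_j(x,x')=\mathrm{tab}_j(x,\nu(x'))\oplus\mathrm{pad}_j(x').
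$$

We draw an arrow $x\to_jx'$ if this message ends in $w$ zeros.

**The classifiers.** For instances $p_1,\dots,p_n$ with $0\le n\le k$, let $\sigma_j$ be the concatenation of $p_1|_1,\dots,p_{j-1}|_{j-1}$ and $w$ zeros. It has $\ell_j$ bits. Call the sequence *valid* if its names are distinct and the following hold for all $i<j$.

- **(V1)** $\mu_i(p_i,p_j)=\sigma_i$.
- **(V2)** At levels up to $i$, the only arrow between $p_i$ and $p_j$, in either direction, is $p_i\to_ip_j$.

A valid sequence defines the classifier $P_1\cup\dots\cup P_n$, where $P_j=\{x:\ x|_j=p_j|_j\}$. We call $P_j$ its $j$th *cylinder*. Let $\mathcal H_0$ consist of all these classifiers. To form $\mathcal H$, take $v$ disjoint copies of the instance space and choose a member of $\mathcal H_0$ independently on each.

**Dimension and size.** Let $h\in\mathcal H_0$ have cylinders $P_1,\dots,P_n$. Take $x\in P_i$ and $x'\in P_j$ with $i<j$. We claim that

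$$
h'\in\mathcal H_0\text{ and }x,x'\in h'\quad\Longrightarrow\quad P_1\cup\dots\cup P_i\subseteq h'. \tag{7}
$$

The two points have different names, so they lie in different cylinders of $h'$. By (V1) and (V2), in any classifier containing both points, the smaller of their cylinder indices is the first level at which an arrow joins them. That arrow leaves the point in the earlier cylinder. Hence $x$ lies in the $i$th cylinder of $h'$, which must equal $P_i$. The message $\mu_i(x,x')$ lists all earlier cylinders of both $h$ and $h'$. This proves (7).

Suppose four points are shattered, and take a classifier containing all of them. No three of them can share a name. Indeed, a classifier restricts to at most one cylinder on the points with a given name, and any two cylinders are nested or disjoint. So the cylinder indices $i_1\le i_2\le i_3\le i_4$ of the four points satisfy $i_2<i_4$. By (7), every classifier containing the second and fourth points contains the first, a contradiction.

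Thus $\mathcal H_0$ has VC dimension at most 3, and $\mathcal H$ has VC dimension at most $3v$. By (F1) and (F2), any $n$ members of $\mathcal H$ have at most $v(n+1)^{15}$ cells. So the dual VC dimension is $O(\log(2v))$.

The $b_j$ at least double at each step, so $\ell_j\le2b_{j-1}$. Hence $b_j\le3\cdot2^wb_{j-1}\le T^{15}b_{j-1}$. By (F1),

$$
\log_2|\mathcal H|\le4vb_k\le4Tw\,T^{15k}\le T^{32k}.
$$

**The adversary.** For each copy $c$ and name $\nu$, independently draw a uniformly random instance $z_{c,\nu}$ in that copy with that name. Let $\mathcal D$ be uniform on these instances. Put $\pi=vk/(2T)\le1/2$.

Call a copy *open* if it has had fewer than $k$ anomalies. In each round, pick a uniformly random copy $c$. If it is open, then with probability $\pi$ present its next anomaly $p_j$. Otherwise play a negative round, with a fresh draw from $\mathcal D$.

To construct $p_j$, choose a uniformly random name $\nu$. For each earlier anomaly $p_i$ in this copy, set

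$$
\mathrm{pad}_i(p_j)=\mathrm{tab}_i(p_i,\nu)\oplus\sigma_i. \tag{8}
$$

For each name $\nu'\ne\nu$ that has not yet appeared in the stream, set

$$
\mathrm{tab}_j(p_j,\nu')=\mathrm{pad}_j(z_{c,\nu'})\oplus\sigma_j. \tag{9}
$$

All remaining bits are independent and uniform.

There is one safeguard. If $p_1,\dots,p_j$ is invalid, or if $p_j|_1=z_{c,\nu}|_1$, discard $p_j$ and play only negative rounds from then on. The anomalies that are presented therefore define a member of $\mathcal H$ that contains no $z_{c,\nu}$. So the adversary is realizable.

**An ideal stream.** Define a second stream in which labels and copies are chosen as above, with no safeguard. Given its copy, every instance is generated by the same rule, *whatever its label*. Its name is uniform, its pads satisfy (8) for all earlier anomalies in that copy, and all its other bits are independent and uniform.

Without the safeguard, the real and ideal streams can be coupled to agree until a name repeats. To see this, we maintain an invariant. Given the history, the points $z_{c,\nu}$ with unused names are independent, their pads satisfy (8) for the anomalies so far in copy $c$, and their other bits are uniform.

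A negative round with a new name reveals one of these points, and leaves the law of the others unchanged. In a positive round, the pads on the right of (9) were independent and uniform, so the entries on the left are too. Revealing those entries fixes the pads exactly as (8) requires, and reveals nothing else. In both cases the new instance has the ideal law, and the invariant is preserved.

The coupling can fail in three ways.

- A name repeats. This has probability at most $T^22^{-w}$.
- The names are distinct, but a sequence is invalid. Condition (V1) holds by (8). Each level-$l$ arrow forbidden by (V2) uses the table of an anomaly other than $p_l$. In the ideal stream, that table is uniform and independent of the names and level-$l$ pads. So the total probability is at most $vk^32^{-w}$.
- An anomaly with a new name $\nu$ has $p_j|_1=z_{c,\nu}|_1$. The first table of $z_{c,\nu}$ is uniform given the history and $p_j$. So the total probability is at most $vk2^{-w}$.

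These probabilities sum to at most $3T^32^{-w}\le1/(100T)$. Passing between the two streams therefore changes $\mathbb EM_p$ and $\mathbb EM_n$ by at most $1/100$ each.

**The errors.** In the ideal stream, condition on the history before round $t$. Let $\phi_t$ be the fraction of open copies. Let $a_t$ be the learner's alarm probability on an instance generated in a uniformly random copy.

Given the copy, the instance is independent of its label. So a miss has probability at least $\pi(\phi_t-a_t)$, and a false alarm has probability $(1-\pi\phi_t)a_t\ge a_t/2$.

Each copy receives at most $\pi T/v=k/2$ anomalies in expectation, so Markov's inequality gives $\mathbb E\phi_t\ge1/2$. Summing over rounds, the ideal stream satisfies

$$
\mathbb EM_p\ge\pi\,(T/2-2\,\mathbb EM_n).
$$

Suppose $\mathbb EM_n\le T/10$ in the real stream. Then the ideal stream has $\mathbb EM_n\le0.11T$, and hence $\mathbb EM_p\ge0.14vk$. In the real stream, $\mathbb EM_p\ge0.14vk-0.01\ge vk/8$. □

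Theorems 2 and 3 give our main result.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and let $T$ be sufficiently large. Let $3\le d\le T^{\alpha/20}$ and $32\le\kappa\le T^{\alpha/20}$. Consider the classes with VC dimension at most $d$, dual VC dimension at most $T^{\alpha/20}$ and $\log_2|\mathcal H|\le T^\kappa$. Require the learner to satisfy $\mathbb EM_n\le T^\alpha$ against all realizable adversaries. For the worst such class, the minimax expected number of misses is*

$$
\Theta(d\kappa),
$$

*with constants depending only on $\alpha$. The upper bound also holds for $1\le d<3$ and $1\le\kappa<32$.*

*Proof.* Apply Theorem 2 with $r=\lceil T^{\alpha/10}\rceil$. Then $q=O(1)$ and $L=O(\kappa)$, so $\mathbb EM_p=O(d\kappa)$. Also $\mathbb EM_n=O(T^{19\alpha/20}\log^4T)$, which is at most $T^\alpha$ for large $T$. For the lower bound, apply Theorem 3 with $v=\lfloor d/3\rfloor$ and $k=\lfloor\kappa/32\rfloor$. □

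**Remark.** In the setting of Corollary 1, the same two theorems determine the worst-case minimax expected $cost$. It is $\Theta(c_pd\kappa)$ whenever $T^\alpha\le c_p/c_n\le T/(d\kappa)$.

## 6 Application to Prediction under Adversarial Injections

So far, the label has told the learner which examples are random. We now remove this information.

### 6.1 The Injection Model

In the model of [8], the adversary fixes $\mathcal D$ and a target $h\in\mathcal H$, both unknown to the learner. In each round it sees the history, and either requests a *clean* draw from $\mathcal D$ or injects an arbitrary instance. The learner predicts or abstains, and then sees the label given by $h$. It is never told which rounds are clean. Its *error* is the number of wrong predictions plus the number of abstentions in clean rounds.

### 6.2 Error Bound

**Theorem 4.** *Fix $d\ge1$, $\kappa\ge1$ and $\delta>0$. For every $T$ and every class of VC dimension at most $d$ with $\log_2|\mathcal H|\le T^\kappa$, some learner has expected error $O(T^{1/2+\delta})$ against every adaptive adversary. The constant depends only on $d,\kappa,\delta$.*

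*Proof.* We run many cascades on different parts of the stream, so that one of them must receive enough clean data.

We may assume that $T$ is large. By (F2), we may take $d^*$ to be a constant. Fix an integer $\Delta\ge4$ with $1/\Delta<\delta$, and put $r=\lceil T^{1/\Delta^2}\rceil$. Then $L=O(1)$ and $u=O(r)$. Let $K$ be the least power of two with $K^{2\Delta}\ge T$, and put

$$
\tau=K^\Delta=\Theta(\sqrt T),\qquad m=\Big\lfloor\frac{\tau}{2K\beta}\Big\rfloor,\qquad k=2^{L+1}(u\log_2K+1).
$$

Below, $\tilde O$ hides fixed powers of $\log T$.

**The cascades.** Divide the time interval $\{1,\dots,K^{2\Delta}\}$ recursively into $K$ equal parts, down to depth $\Delta$. The leaves have length $\tau$.

At each internal node, regard its $K$ children as blocks, and arrange them in time order as the leaves of a complete binary tree. A root-to-leaf path in this binary tree has $\log_2K$ sibling subtrees, which are disjoint intervals of blocks. For every such path and every choice of $L$ of its sibling subtrees, run a cascade on these $L$ groups in time order. Use all their instances, and let $I_l$ list all blocks of level $l$.

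There are at most $2K^{\Delta-1}\cdot K(\log_2K)^L=\tilde O(\sqrt T)$ cascades, each with at most $K$ blocks.

**Predictions.** Once a cascade is complete, run its experts, now letting each marked round also carry a label. An expert outputs that label in a marked round. In other rounds, it abstains if $x_t\in W_t$ and otherwise follows $g$. There are at most $T^{18d}(2T+1)^{8dK}$ experts. By Lemma 1(d), one of them is never wrong.

The cascade keeps only the experts that have not been wrong. It abstains if more than half of them abstain, and otherwise follows the majority of those that predict. Each wrong prediction removes at least a quarter of them, so the cascade makes $O(dK\log T)$ wrong predictions.

The learner follows any completed cascade that predicts, and abstains if there is none. It therefore makes $\tilde O(K\sqrt T)$ wrong predictions in total.

**A useful cascade appears early.** Suppose that more than $(2k)^\Delta\tau$ clean rounds precede round $t$. Counting only those rounds, call a block *rich* if it contains at least $\beta m$ of them.

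Some node has at least $k$ rich children. Suppose not, and consider a node containing $n>\tau$ clean rounds. Its children that are not rich contain at most $K\beta m\le n/2$ of them, so some child contains at least $n/(2k)$. Descending from the root, we reach a leaf containing more than $\tau$ clean rounds, which is impossible.

Take a node with at least $k$ rich children. In its binary tree, always descend to the side with more rich blocks. Call a sibling subtree *large* if it has more than $u$ rich blocks. Passing a large sibling loses at most half the current rich blocks, and passing any other sibling loses at most $u$. If there were at most $L$ large siblings, the final leaf would contain at least

$$
2^{-L}k-u\log_2K>1
$$

rich blocks, which is impossible.

So there are at least $L+1$ large siblings. All start before round $t$, and at most one contains round $t$. Hence some cascade is complete before round $t$ and has at least $u+1$ rich blocks at every level.

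**Abstentions.** Except with probability $T^{-2}$, Lemma 2 holds for every block of every completed cascade. Consider the cascade just found. By Lemma 1(c), the sets $U_{l,i}$ of $u+1$ rich blocks at one level have empty intersection. By (1), all its experts therefore satisfy

$$
\mathcal D(W_t)\le L(u+1)\frac{16f\beta^2}{m}=\tilde O\Big(\frac{r^2K}{\sqrt T}\Big).
$$

By Markov's inequality, the cascade abstains on a clean instance with at most twice this probability. The learner abstains only if this cascade does.

Adding the wrong predictions, the early clean rounds and the later abstentions, the expected error is at most

$$
\tilde O\big(K\sqrt T+(2k)^\Delta\tau+r^2K\sqrt T\big)=\tilde O\big(T^{1/2+1/\Delta}\big)=O\big(T^{1/2+\delta}\big).\qquad\square
$$

**Remark.** By (F1), Theorem 4 covers every class of fixed VC dimension on instances with $T^{O(1)}$ bits. The exponent $1/2$ cannot be lowered. The $\Omega(\sqrt T)$ bound of [9] uses root-to-leaf paths in a tree of depth and degree about $\sqrt T$, and that class meets our size condition.

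## 7 Conclusion

We studied what random normal data is worth to an online detector when the attacker sees that data too. For a finite class of bounded VC dimension, it reduces the dependence on class size from logarithmic to doubly logarithmic. In the range of Corollary 1, the worst-case number of misses is of order $d\log\log|\mathcal H|/\log T$. The same method gives regret bounds for both cost-sensitive measures. It also gives a nearly optimal rate under adaptive injections when the VC dimension is fixed and instances have polynomially many bits.

Three questions remain. Our false-alarm bounds are polynomial in $d^*$, which can be exponential in $d$, and we do not know whether this is necessary. Our lower bound builds its consistent classifier during play, so the optimal rate for a target fixed in advance could be smaller. Finally, it is open which classes admit these guarantees in polynomial time.
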